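\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\FWER}{\mathrm{FWER}}

\begin{document}

\title{\textbf{Bounds on FWER for pairwise normal distributions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Correlation corrections to Bonferroni's method are usually derived from the joint normality of all the test statistics. We ask what they become when only pairs of statistics are known to be bivariate normal. For every correlation matrix, we show that this information determines the smallest cut-off controlling the family wise error rate (FWER) up to a universal constant factor. In particular, the expected maximum lies between $1/\pi$ and $12$ times its value under joint normality. The lower bound is the new part, and it extends Talagrand's majorizing measure theorem to all processes with normal increments. It follows from a distribution free inequality, with a sharp constant, which bounds the maximum of any random vector from below through the characteristic functions of its pairwise differences. Normal marginals alone give no such result, and no fixed order of joint normality removes the constant factor.
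\end{abstract}

\section{Introduction}

The FWER of a multiple test is the probability that it rejects some true null hypothesis. When $n$ statistics are compared with a common cut-off, controlling FWER amounts to locating a quantile of their maximum. Bonferroni's cut-off ignores dependence and can be much too large.

Das and Bhandari \cite{DB} studied this for normal statistics with common correlation $\rho$. They gave the asymptotic bound $\alpha(1-\rho)$ on Bonferroni's FWER, contrasted it with the distribution free bounds in Tong \cite{Tong}, and argued for a correlation correction. Dey and Bhandari \cite{DeyB} showed that the limit is zero for $\rho>0$, and Dey \cite{Dey} extended this to certain one-factor and elliptical models. Datta and Dey \cite{DD} gave an asymptotically exact corrected cut-off.

All these results use a model for the joint law of the $n$ statistics. Yet the testing problem in \cite{DB} is posed through marginal laws and pairwise correlations, and classical refinements of Bonferroni's inequality \cite{Hunter,Tong} look only at pairs. This suggests a question. \emph{If we know only that every pair of statistics is bivariate normal, how far is the correct cut-off determined?}

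For an infinite exchangeable sequence nothing is lost. Zheng and Zhou \cite{ZZ}, proving a conjecture of Newman \cite{Newman}, showed that pairwise normality then forces joint normality. For finite $n$, or for other correlation structures, there are many pairwise normal laws which are not normal (see \cite{Partha} and Section 7).

One half of the answer is classical. Chaining uses only the tails of the differences $X_j-X_k$, so it bounds the maximum of a pairwise normal vector from above. By the majorizing measure theorem of Talagrand \cite{Tal87,Tal21}, this bound has the right order for a \emph{jointly} normal vector. The proofs of that theorem known to us use the joint law in an essential way, for instance through Slepian's lemma. This also applies to the recent work of Liu \cite{Liu} and van Handel \cite{vH}. They leave open whether some pairwise normal law has a far smaller maximum, and so permits a far larger correction.

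We prove that there is no such law. The idea that a small Fourier transform of the empirical distribution forces a large range is due to Berman \cite{Ber69,Ber84}, who obtained sufficient conditions for unbounded sample paths from it. Our new step is to give each statistic its own weight, depending analytically on the frequency, as is done in complex interpolation. The resulting bound has the right order for every correlation matrix. The argument does not use Talagrand's theorem, and gives a short new proof of its lower bound.

\section{Description of the problem}

Let $X=(X_1,\dots,X_n)$ be the test statistics, and reject the $j$th null hypothesis when $X_j>c$. All probabilities are computed under the intersection null hypothesis. Put
$$M=\max_j X_j,\qquad \FWER(c)=P(M>c),\qquad c_\alpha=\min\{c:\FWER(c)\le\alpha\}.$$
We call $X$ \emph{pairwise normal with correlation matrix} $\Sigma=(\rho_{jk})$ if each $(X_j,X_k)$ is bivariate normal with $N(0,1)$ marginals and correlation $\rho_{jk}$. The matrix may be singular and may have negative entries. For comparison, let $G\sim N_n(0,\Sigma)$ and
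$$\Gamma=E\max_jG_j,\qquad d_{jk}^2=E(G_j-G_k)^2=2(1-\rho_{jk}).$$
As usual, $\phi$ and $\Phi$ are the $N(0,1)$ density and c.d.f., and $z_\alpha=\Phi^{-1}(1-\alpha)$.

Let $p$ be a probability vector. Indices with $p_j=0$ are omitted from all sums weighted by $p$. Define
\begin{equation}\label{H}
H_j(u)=-\log\sum_kp_ke^{-u^2d_{jk}^2/2},\qquad \bar H(u)=\sum_jp_jH_j(u),
\end{equation}
\begin{equation}\label{W}
w(p)=\frac1\pi\int_0^\infty\frac{\bar H(u)}{u^2}\,du,\qquad W=\sup_p w(p).
\end{equation}
Keeping only the term $k=j$ gives $0\le H_j\le\log(1/p_j)$. Together with Jensen's inequality, this yields
\begin{equation}\label{V}
\bar H(u)\le\min(Vu^2,\log n),\qquad V=\tfrac12\sum_{j,k}p_jp_kd_{jk}^2 .
\end{equation}
So $W$ is finite. These definitions make sense for any centred normal vector $G$. With unit variances, $V=1-p^T\Sigma p\le1$.

\section{Main theorem}

\begin{theorem}\label{main}
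For every $n$ and every correlation matrix $\Sigma$, we have $\Gamma/\pi\le W\le\Gamma$. Every pairwise normal vector with correlation matrix $\Sigma$ satisfies
\begin{enumerate}
\item[(a)] $W\le EM\le12W$, and hence $\Gamma/\pi\le EM\le12\Gamma$;
\item[(b)] $\FWER(c)\ge1-\exp\{-(W-c)^2/6\}$ for $c\le W$;
\item[(c)] $\FWER(c)\le\exp\{-(c-12W)^2/14\}$ for $c\ge12W$.
\end{enumerate}
\end{theorem}

\noindent\underline{Note}:
\begin{enumerate}
\item Normal marginals and correlations are not enough. Take $X_j=\varepsilon_j|Z|$, where $Z\sim N(0,1)$ and the random signs $\varepsilon_j$ are all independent. These are uncorrelated $N(0,1)$ variables with $M\le|Z|$, while $\Gamma\sim\sqrt{2\log n}$.
\item Some constant factor must be lost in each direction, even as $n\to\infty$ and even if every $q$ of the statistics are jointly normal for a fixed $q$ (Section 7.2). We do not claim that $\pi$ and $12$ are the best factors.
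\end{enumerate}

\begin{corollary}\label{cut}
For $0<\alpha\le1/4$, every pairwise normal vector satisfies
$$\tfrac14(W+z_\alpha)\le c_\alpha\le12(W+z_\alpha).$$
\end{corollary}

\subsection{A distribution free form of the lower bound}

The lower bounds come from an inequality in which normality plays no part.

\begin{theorem}\label{free}
Let $X$ be any random vector in $\mathbb R^n$ and $p$ any probability vector. Put $\bar X=\sum_jp_jX_j$ and
$$h_j(u)=-\log\sum_kp_k\big|Ee^{iu(X_j-X_k)}\big|,\qquad
\omega(y)=\frac1\pi\sum_jp_j\int_0^\infty\frac{h_j(u)}{u^2+y^2}\,du .$$
Then, for every $y>0$,
\begin{equation}\label{exp}
E\exp\big\{2y\,[\,\omega(y)-(M-\bar X)\,]\big\}\le1 .
\end{equation}
Consequently,
\begin{equation}\label{mean}
E(M-\bar X)\ge\frac1\pi\sum_jp_j\int_0^\infty\frac{h_j(u)}{u^2}\,du .
\end{equation}
The constant $1/\pi$ in \eqref{mean} cannot be increased.
\end{theorem}

\section{Proof of the main theorem}

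The proof has four steps.
\begin{itemize}
\item \textbf{Step 1:} Theorem \ref{free} holds.
\item \textbf{Step 2:} $EM\ge W$ and (b) hold. Taking $X=G$ then gives $W\le\Gamma$.
\item \textbf{Step 3:} $\Gamma\le\pi W$.
\item \textbf{Step 4:} $EM\le12W$ and (c) hold.
\end{itemize}
Step 4 is a chaining argument and is given in the appendix (Lemma \ref{chain}).

\subsection{Proof of step 1}

We use one standard fact \cite{Garnett}: a bounded analytic function on the upper half-plane has boundary values almost everywhere and is their Poisson integral. Fix $y>0$, and let $P_y(u)=y/\{\pi(u^2+y^2)\}$ be the Poisson kernel at the point $iy$. It is a probability density on $\mathbb R$.

The function $h_j$ is continuous and even, with $0\le h_j\le\log(1/p_j)$. Let $U_j$ be the Poisson integral of $h_j/2$, and let $\widetilde U_j$ be its harmonic conjugate vanishing at $iy$. Then $O_j=\exp(U_j+i\widetilde U_j)$ is a non-random bounded analytic function, and
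\begin{equation}\label{outer}
|O_j(u)|^2=e^{h_j(u)}\ \text{ for a.e. real }u,\qquad
O_j(iy)=\exp\Big\{\frac y\pi\int_0^\infty\frac{h_j(u)}{u^2+y^2}\,du\Big\}.
\end{equation}
Consider the random function
$$F(z)=\sum_jp_j\,O_j(z)\,e^{iz(M-X_j)} .$$
Since $M-X_j\ge0$, it is bounded and analytic on the upper half-plane. Therefore, by the Cauchy--Schwarz inequality,
\begin{equation}\label{poisson}
|F(iy)|^2\le\int_{\mathbb R}|F(u)|^2P_y(u)\,du .
\end{equation}

For real $u$ the common factor $e^{iuM}$ has modulus one, so $|F(u)|^2$ involves only pairwise differences. Write $K_{jk}=|Ee^{iu(X_j-X_k)}|$, which is symmetric in $j$ and $k$. For a.e. $u$,
\begin{align*}
E|F(u)|^2&\le\sum_{j,k}p_jp_k\,|O_j(u)|\,|O_k(u)|\,K_{jk}\\
&\le\sum_{j,k}p_jp_k\,\frac{e^{h_j(u)}+e^{h_k(u)}}2\,K_{jk}
=\sum_jp_je^{h_j(u)}\sum_kp_kK_{jk}=1 .
\end{align*}
By \eqref{poisson} and Tonelli's theorem, $E|F(iy)|^2\le1$.

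On the other hand, all the terms of $F(iy)$ are positive. By \eqref{outer} and the inequality between arithmetic and geometric means,
$$F(iy)=\sum_jp_jO_j(iy)e^{-y(M-X_j)}\ge\exp\{y\,\omega(y)-y(M-\bar X)\}.$$
This proves \eqref{exp}. Jensen's inequality now gives $E(M-\bar X)\ge\omega(y)$, and \eqref{mean} follows by monotone convergence as $y\downarrow0$.

For sharpness, let the $X_j$ be independent random signs and let $p$ be uniform. Then $E(M-\bar X)\le1$, while
$$h_j(u)=-\log\big\{\tfrac1n+(1-\tfrac1n)\cos^2u\big\}\ \uparrow\ -\log\cos^2u\qquad(n\to\infty).$$
Using $\sum_{m\in\mathbb Z}(u+m\pi)^{-2}=1/\sin^2u$ and then $t=\tan u$, we get
$$\int_0^\infty\frac{-\log\cos^2u}{u^2}\,du=\int_0^{\pi/2}\frac{-\log\cos^2u}{\sin^2u}\,du
=\int_0^\infty\frac{\log(1+t^2)}{t^2}\,dt=\pi .$$
So the right side of \eqref{mean} tends to $1$. This completes step 1.

\subsection{Proof of step 2}

Suppose first only that
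\begin{equation}\label{cf}
\big|Ee^{iu(X_j-X_k)}\big|\le e^{-u^2d_{jk}^2/2}\qquad\text{for all }j,k,u .
\end{equation}
A pairwise normal vector satisfies this with equality. Under \eqref{cf} we have $h_j\ge H_j$, so \eqref{mean} gives
\begin{equation}\label{low}
E(M-\bar X)\ge w(p).
\end{equation}
Also, by \eqref{V},
$$w(p)-\omega(y)\le\frac1\pi\int_0^\infty\frac{y^2\,\bar H(u)}{u^2(u^2+y^2)}\,du\le\frac{Vy}2 .$$
Taking $y=s/2$ in \eqref{exp}, we obtain
\begin{equation}\label{sub}
E\exp\{s\,[\,w(p)-(M-\bar X)\,]\}\le e^{Vs^2/4},\qquad s>0 .
\end{equation}

Now let $X$ be pairwise normal. Since $E\bar X=0$, \eqref{low} gives $EM\ge W$. By convexity, $Ee^{-s\bar X}\le\sum_jp_jEe^{-sX_j}=e^{s^2/2}$. As $V\le1$, the Cauchy--Schwarz inequality and \eqref{sub} give
$$Ee^{s(w(p)-M)}\le\big(e^{s^2}e^{2s^2}\big)^{1/2}=e^{3s^2/2}.$$
For $c<w(p)$, Markov's inequality with $s=(w(p)-c)/3$ gives
$$P(M\le c)\le\exp\{-(w(p)-c)^2/6\}.$$
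Letting $w(p)\to W$ proves (b).

\subsection{Proof of step 3}

We show the following for any centred normal vector $G$: if $I$ is a random index with law $p$, which may depend on $G$, then
\begin{equation}\label{gauss}
EG_I\le\pi\,w(p).
\end{equation}
Step 3 follows by taking $I$ to be a maximizing index. Fixing the law of the index is an idea of Fernique, also used in \cite{Liu,vH}.

Write $G_j=\langle v_j,g\rangle$ with $g$ a standard normal vector, so that $d_{jk}=|v_j-v_k|$. An index with law $p$ is described by $P(I=j\mid g)=p_jf_j(g)$, where
$$f_j\ge0,\qquad\sum_jp_jf_j=1,\qquad Ef_j=1 .$$
For such a family $f$, put
$$A(f)=\sum_jp_jE[f_jG_j]=EG_I,\qquad D(f)=\sum_jp_jE[f_j\log f_j]\in[0,\log n].$$
The function $\Psi(\varepsilon)=\sup_f\{A(f)-\varepsilon D(f)\}$ is convex and Lipschitz on $[0,\infty)$. It is nonnegative, as $f_j\equiv1$ is allowed. By Jensen's inequality,
$$E[f_jG_j]-\varepsilon E[f_j\log f_j]\le\varepsilon\log Ee^{G_j/\varepsilon}=|v_j|^2/(2\varepsilon).$$
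So $\Psi(\varepsilon)\to0$ as $\varepsilon\to\infty$, and
\begin{equation}\label{psi}
EG_I\le\Psi(0)=\int_0^\infty-\Psi'(\varepsilon)\,d\varepsilon .
\end{equation}

\emph{The maximizer.} Fix $\varepsilon=1/u$ and let $Z(g)=\sum_jp_je^{uG_j-a_j}$. The smooth convex function $a\mapsto E\log Z+\sum_jp_ja_j$ is unchanged when a constant is added to every $a_j$. On the hyperplane $\sum_jp_ja_j=0$ it is at least $\max_j(\log p_j-a_j)$, which tends to infinity with $|a|$. It therefore has a minimizer $a$, which we now fix. The vanishing of the gradient says that
$$f_j^*=e^{uG_j-a_j}/Z$$
satisfies $Ef^*_j=1$. Thus $f^*$ is an allowed family. For any allowed $f$,
$$uA(f)-D(f)=E\log Z+\sum_jp_ja_j-\sum_jp_jE[f_j\log(f_j/f_j^*)].$$
The last sum is nonnegative and vanishes at $f^*$. Hence $f^*$ attains $\Psi(\varepsilon)$, and $-\Psi'(\varepsilon)=D(f^*)$ wherever the derivative exists.

\emph{A bound on $D(f^*)$.} The function
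$$\Lambda(x)=\log E\frac{e^{\langle x,g\rangle}}{Z(g)}=\frac{|x|^2}2+\log E\frac1{Z(g+x)}$$
is finite and smooth, with $\Lambda(uv_j)=a_j$ and $\nabla\Lambda(uv_j)=E[f_j^*g]$. The function $1/Z$ is log-concave, and convolutions of log-concave functions are log-concave \cite{Prekopa}. So $\Lambda(x)-|x|^2/2$ is concave. It follows that
$$E\Big[f_j^*\log\frac{f_j^*}{f_k^*}\Big]
=\Lambda(uv_k)-\Lambda(uv_j)-\langle\nabla\Lambda(uv_j),u(v_k-v_j)\rangle\le\frac{u^2d_{jk}^2}2 .$$
We pass from these pairwise divergences to $D(f^*)$ as in \cite{KT}. Use $\sum_kp_kf_k^*=1$, and apply Jensen's inequality, under the density $f_j^*$, to the convex function $b\mapsto\log\sum_kp_ke^{b_k}$. This gives
$$E[f_j^*\log f_j^*]=-E\Big[f_j^*\log\sum_kp_k\frac{f_k^*}{f_j^*}\Big]
\le-\log\sum_kp_k\exp\Big\{-E\Big[f_j^*\log\frac{f_j^*}{f_k^*}\Big]\Big\}\le H_j(u).$$
Hence $-\Psi'(\varepsilon)\le\bar H(1/\varepsilon)$ for a.e. $\varepsilon$. Substituting $u=1/\varepsilon$ in \eqref{psi} proves \eqref{gauss}. Together with Lemma \ref{chain}, this proves Theorem \ref{main}.

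\subsection{Proof of Corollary \ref{cut}}

Clearly $c_\alpha\ge z_\alpha\ge z_{1/4}>0.67$. Since $\FWER(c_\alpha)\le1/4$, part (b) gives
$$W-c_\alpha\le\sqrt{6\log(4/3)}<1.32<2z_\alpha .$$
Thus $W+z_\alpha\le c_\alpha+3z_\alpha\le4c_\alpha$.

By (c), $c_\alpha\le12W+\sqrt{14\log(1/\alpha)}$. The function $4z^2+\log\Phi(-z)$ is positive at $z_{1/4}$. It increases after that point, because $\phi(z)/\Phi(-z)\le z+1/z\le8z$ there. So $\log(1/\alpha)\le4z_\alpha^2$, and the upper bound follows.

\section{Conclusion}

By Corollary \ref{cut}, the bivariate normal marginals fix the order of the correct cut-off for every correlation matrix. Knowledge of the full joint law can lower it by at most a universal factor.

Unit variances were not used in \eqref{low}, \eqref{sub} or \eqref{gauss}. We can therefore state the result for processes.

\begin{theorem}
Let $T$ be countable, let $(G_t)_{t\in T}$ be a centred Gaussian process, and put $d_{st}^2=E(G_s-G_t)^2$. Let $(X_t)_{t\in T}$ be a centred process satisfying \eqref{cf}.
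\begin{enumerate}
\item[(a)] For all real numbers $a_t$,
$$E\sup_t\,(G_t+a_t)\le E\sup_t\,(\pi X_t+a_t).$$
\item[(b)] Suppose that $X_s-X_t\sim N(0,d_{st}^2)$ for all $s,t$. Then $X$ is almost surely bounded if $E\sup_tG_t<\infty$, and almost surely unbounded otherwise.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof.} (a) By monotone convergence we may take $T$ finite. Let $p$ be the law of an index maximizing $G_t+a_t$. By \eqref{gauss}, the left side is at most $\pi w(p)+\sum_tp_ta_t$. The vector $(X_t+a_t/\pi)$ also satisfies \eqref{cf}. So by \eqref{low}, the right side is at least the same quantity.

(b) If $E\sup G<\infty$, apply Lemma \ref{chain}(a) to $X$ and $-X$ on finite subsets, where $W\le E\sup G$ by \eqref{low}. Both suprema then have finite expectation.

Otherwise let $R=\sup X-\inf X$ and fix $K<\infty$. If $d$ is unbounded, then $P(R\le K)\le\inf_{s,t}P(|X_s-X_t|\le K)=0$. If $d\le\Delta$, then \eqref{sub} with $s=1$ gives
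$$P(R\le K)\le\exp\{K-w(p)+\Delta^2/8\}$$
for every finitely supported $p$. By \eqref{gauss}, $w(p)$ can be made arbitrarily large. In both cases $R=\infty$ almost surely. \hfill$\square$

\medskip
In Talagrand's comparison theorem, and in its version with shifts $a_t$ in \cite{vH}, the \emph{larger} process must be Gaussian. In (a) it need only satisfy the pairwise condition \eqref{cf}. Lemma \ref{fernique} gives the lower bound in the usual language of majorizing measures.

\section{Appendix}

The first lemma is chaining by relative entropy, in the spirit of \cite{AB,AAV}. We include it to obtain explicit constants in terms of $W$.

\begin{lemma}\label{chain}
Let $X$ be centred, with $X_j-X_k\sim N(0,d_{jk}^2)$ for all $j,k$.
\begin{enumerate}
\item[(a)] $EM\le12W$.
\item[(b)] If $X$ is pairwise normal and $B$ is an event with $P(B)=e^{-\ell}>0$, then $E[M\mid B]\le12W+\sqrt{14\ell}$.
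\end{enumerate}
\end{lemma}

Theorem \ref{main}(c) follows by taking $B=\{M>c\}$ whenever this event has positive probability.

\medskip
\noindent\textbf{Proof.} For (a), let $B$ be the whole space, so that $\ell=0$. Write $E_B$ for expectation given $B$. Let $I$ be the first maximizing index and $p$ its law given $B$. Define
\begin{equation}\label{Q}
Q_u(k\mid j)=p_k\exp\{H_j(u)-u^2d_{jk}^2/2\},
\end{equation}
which is a probability vector in $k$, and put $m(u)=E_B\sum_kQ_u(k\mid I)X_k$. As $u\to\infty$, $Q_u(\cdot\mid j)$ concentrates on those $k$ with $d_{jk}=0$, for which $X_k=X_j$ almost surely. Hence $m(u)\to E_BM$.

We use the entropy inequality: if $\int e^f\,d\nu\le1$, then $\int f\,d\mu$ is at most the relative entropy of $\mu$ with respect to $\nu$. Draw a sample point from $P(\cdot\mid B)$. Then draw $J$ and $J'$ independently from $Q_u(\cdot\mid I)$ and $Q_{4u}(\cdot\mid I)$. The relative entropy of this triple with respect to $P\otimes p\otimes p$ equals
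$$\ell+\bar H(u)+\bar H(4u)-\tfrac12E_B\big[u^2d_{IJ}^2+16u^2d_{IJ'}^2\big].$$
Take
$$f=\lambda(X_{J'}-X_J)-\lambda^2d_{JJ'}^2/2,\qquad\lambda=4u/\sqrt{17}.$$
Then $e^f$ has mean one under $P\otimes p\otimes p$. The triangle and Cauchy--Schwarz inequalities give $\lambda^2d_{JJ'}^2\le u^2d_{IJ}^2+16u^2d_{IJ'}^2$. Therefore
$$m(4u)-m(u)\le\frac{\sqrt{17}}{4u}\big\{\ell+\bar H(u)+\bar H(4u)\big\}.$$
Summing along $u,4u,16u,\dots$, we obtain
$$E_BM\le m(u)+\frac{\sqrt{17}\,\ell}{3u}+\frac{5\sqrt{17}}4\sum_{r\ge0}\frac{\bar H(4^ru)}{4^ru}.$$
Put $u=4^tb$ with $b>0$, and integrate over $t\in[0,1]$. Since $5\sqrt{17}\,\pi/(4\log4)<12$,
\begin{equation}\label{avg}
E_BM\le\int_0^1m(4^tb)\,dt+\frac{\sqrt{17}\,\ell}{4b\log4}+12\,w(p).
\end{equation}

In case (a), $\ell=0$ and $m(u)\to\sum_kp_kEX_k=0$ as $u\to0$. Letting $b\to0$ proves (a), and also (b) when $\ell=0$.

For (b) with $\ell>0$, note that the sample point and $J$ together have relative entropy at most $\ell+\bar H(u)\le\ell+u^2$ with respect to $P\otimes p$. Take $f=\lambda X_J-\lambda^2/2$ and optimize over $\lambda>0$. This gives $m(u)\le\sqrt{2\ell+2u^2}$. With $b=\sqrt\ell/2$, Jensen's inequality bounds the first two terms of \eqref{avg} by
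$$\Big(\sqrt{2+\frac{15}{2\log16}}+\frac{\sqrt{17}}{2\log4}\Big)\sqrt\ell<3.7\sqrt\ell<\sqrt{14\ell}.$$
This proves (b). \hfill$\square$

\begin{lemma}\label{fernique}
Let $X$ be centred, with $X_j-X_k\sim N(0,d_{jk}^2)$ for all $j,k$. Put $L_j(r)=-\log\sum_{k:\,d_{jk}\le r}p_k$. For every probability vector $p$,
$$\sum_jp_j\int_0^\infty\sqrt{L_j(r)}\,dr\le14\,EM .$$
\end{lemma}

The supremum over $p$ of the left side is Fernique's functional, which is equivalent to Talagrand's functional $\gamma_2$ up to universal constants \cite{Tal21}.

\medskip
\noindent\textbf{Proof.} Fix $j$ with $p_j>0$. Let $\Delta=\max_{k,l}d_{kl}$ and $\delta(r)=L_j(r)-L_j(2r)$, which vanishes for $r\ge\Delta$. Since $\sqrt{L_j(r)}\le\sqrt{L_j(2r)}+\sqrt{\delta(r)}$,
$$\int_0^\infty\sqrt{L_j(r)}\,dr\le2\int_0^\infty\sqrt{\delta(r)}\,dr\le2\int_0^\infty\sqrt{(\delta(r)-\log2)_+}\,dr+2\Delta .$$
By \eqref{Q}, $Q_u(\{k:d_{jk}\le r\}\mid j)\le\exp\{2u^2r^2-\delta(r)\}$. This is at most $1/2$ when $2u^2r^2\le\delta(r)-\log2$. Also $H_j'(u)=u\sum_kQ_u(k\mid j)d_{jk}^2$. Integrating by parts,
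$$\int_0^\infty\frac{H_j(u)}{u^2}\,du=\int_0^\infty\!\!\int_0^\infty2r\,Q_u(\{k:d_{jk}>r\}\mid j)\,du\,dr
\ge\frac1{\sqrt2}\int_0^\infty\sqrt{(\delta(r)-\log2)_+}\,dr .$$
So the left side of the lemma is at most $2\sqrt2\,\pi\,w(p)+2\Delta$. Now $w(p)\le EM$ by \eqref{low}. Also $\Delta\le\sqrt{2\pi}\,EM$, because $E\max(X_k,X_l)=d_{kl}/\sqrt{2\pi}$. Finally, $2\sqrt2\,\pi+2\sqrt{2\pi}<14$. \hfill$\square$

\section{Examples}

\subsection{Equal correlations}

Let $\rho_{jk}=\rho\in[0,1)$ for $j\ne k$, as in \cite{DB}. Then $V\le1-\rho$, and \eqref{V} gives $W\le(2/\pi)\sqrt{(1-\rho)\log n}$. For uniform $p$,
$$\bar H(u)=-\log\big\{\tfrac1n+(1-\tfrac1n)e^{-(1-\rho)u^2}\big\}.$$
With $u=v\sqrt{\log n/(1-\rho)}$, the ratio $\bar H(u)/\log n$ tends to $\min(v^2,1)$ and is bounded by this limit. By dominated convergence,
$$W\sim\frac2\pi\sqrt{(1-\rho)\log n}.$$
Under joint normality, and for $\rho>0$, the asymptotically exact cut-off is equivalent to $\sqrt{2(1-\rho)\log n}$ \cite{DD}. If it is multiplied by any constant smaller than $\sqrt2/\pi$, then Theorem \ref{main}(b) shows that FWER tends to one under every pairwise normal law.

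\subsection{A constant factor cannot be avoided}

Fix $q\ge2$ and let $r=q+1$. Consider the two densities on $\mathbb R^r$ given by the classical construction
$$f_\pm(z)=\Big\{1\mp\prod_{j=1}^r\operatorname{sign}(-z_j)\Big\}\prod_{j=1}^r\phi(z_j).$$
Under either density, any $q$ coordinates are independent $N(0,1)$ variables. The maximum has c.d.f. $\Phi(x)^r\mp\Phi(-|x|)^r$. Its mean is therefore $\mu\pm\delta$, where $\mu>0$ is the mean under independence and
$$\delta=\int_{\mathbb R}\Phi(-|x|)^r\,dx>0 .$$

Take independent vectors $Z^{(1)},\dots,Z^{(m)}$ with density $f_\pm$, and form the $n=r^m$ statistics
$$X_{(j_1,\dots,j_m)}=\frac1{\sqrt m}\sum_{l=1}^mZ^{(l)}_{j_l}.$$
Any $q$ of them are jointly normal. The correlation of two of them is the proportion of positions in which their indices agree. The same construction with standard normal vectors $Z^{(l)}$ gives $G$. Since $M=m^{-1/2}\sum_l\max_jZ_j^{(l)}$,
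$$\frac{EM}{\Gamma}=1\pm\frac\delta\mu,\qquad M=(\mu\pm\delta)\sqrt m+O_P(1),\qquad\max_jG_j=\mu\sqrt m+O_P(1).$$
Hence the cut-off whose FWER is exactly $\alpha$ under joint normality has FWER tending to $1$ under $f_+$, and to $0$ under $f_-$, as $m\to\infty$.

\begin{thebibliography}{99}

\bibitem{AAV} A. R. Asadi, E. Abbe and S. Verd\'u (2018). Chaining mutual information and tightening generalization bounds. \emph{Advances in Neural Information Processing Systems} 31.

\bibitem{AB} J.-Y. Audibert and O. Bousquet (2007). Combining PAC-Bayesian and generic chaining bounds. \emph{J. Mach. Learn. Res.} 8.

\bibitem{Ber69} S. M. Berman (1969). Harmonic analysis of local times and sample functions of Gaussian processes. \emph{Trans. Amer. Math. Soc.} 143.

\bibitem{Ber84} S. M. Berman (1984). Unboundedness of sample functions of stochastic processes with arbitrary parameter sets, with applications to linear and $\ell_p$-valued parameters. \emph{Osaka J. Math.} 21.

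\bibitem{DB} N. Das and S. K. Bhandari (2019). Bound on FWER for correlated normal distribution. arXiv:1908.02193.

\bibitem{DD} S. Datta and M. Dey (2025). An asymptotically exact multiple testing procedure under dependence. arXiv:2508.09671.

\bibitem{Dey} M. Dey (2024). Asymptotics in multiple hypotheses testing under dependence: beyond normality. arXiv:2411.12119.

\bibitem{DeyB} M. Dey and S. K. Bhandari (2021). FWER goes to zero for correlated normal. arXiv:2110.05070.

\bibitem{Garnett} J. B. Garnett (1981). \emph{Bounded Analytic Functions}. Academic Press.

\bibitem{Hunter} D. Hunter (1976). An upper bound for the probability of a union. \emph{J. Appl. Probab.} 13.

\bibitem{KT} A. Kolchinsky and B. D. Tracey (2017). Estimating mixture entropy with pairwise distances. \emph{Entropy} 19.

\bibitem{Liu} J. Liu (2025). Simple and sharp generalization bounds via lifting. arXiv preprint.

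\bibitem{Newman} M. Newman (2026). Rigidity of infinite exchangeable sequences with Gaussian marginals. arXiv:2606.18654.

\bibitem{Partha} K. R. Parthasarathy (2012). Partially Gaussian stationary stochastic processes in discrete time. arXiv:1210.7773.

\bibitem{Prekopa} A. Pr\'ekopa (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34.

\bibitem{Tal87} M. Talagrand (1987). Regularity of Gaussian processes. \emph{Acta Math.} 159.

\bibitem{Tal21} M. Talagrand (2021). \emph{Upper and Lower Bounds for Stochastic Processes}, 2nd ed. Springer.

\bibitem{Tong} Y. L. Tong (1980). \emph{Probability Inequalities in Multivariate Distributions}. Academic Press.

\bibitem{vH} R. van Handel (2025). On the subgaussian comparison theorem. arXiv preprint.

\bibitem{ZZ} Y. Zheng and Q. Zhou (2026). Gaussian rigidity for infinite exchangeable sequences. arXiv:2606.25976.

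\end{thebibliography}

\end{document}
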